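# Well-conditioned eigenvalues generated by rank 1 perturbations of nilpotent banded Toeplitz matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $S$ be the $n\times n$ shift matrix. Let $f$ be a fixed polynomial which vanishes at the origin to order $m\ge1$ and is not a polynomial in $z^s$ for any $s\ge2$. For $f(z)=z^m+az^{m+1}$, Morimoto, Katori and Shirai observed numerically that adding a multiple $\delta J$ of the all-ones matrix to $f(S)$ produces robust eigenvalues on the outermost part of the symbol curve, but not on its inner part. We determine what can be achieved, as $n\to\infty$, by an arbitrary rank 1 perturbation. The possible limit distributions of simple eigenvalues with condition numbers $e^{o(n)}$ are characterized by a constrained equilibrium problem in the unit disk. This gives a sharp constant $M(f)$: any smaller fraction of the $n$ eigenvalues can be given bounded condition numbers, and any larger fraction forces exponentially large ones. We prove that $M(f)<1/m$ unless $f$ is univalent in the disk. The whole symbol curve can be realized by well-conditioned eigenvalues, although $\delta J$ places only $o(n)$ of them on the inner part. For $f(z)=z+az^2$ with $1/2<|a|<1/\sqrt2$, the perturbation $\delta J$ does not attain $M(f)$.

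**Keywords:** Nonnormal Toeplitz matrices, Rank 1 perturbations, Eigenvalue condition numbers, Symbol curves, Constrained equilibrium measures

## 1 Introduction

This paper asks how many eigenvalues of a nonnormal Toeplitz matrix can be made insensitive by one perturbation of rank 1, and where they can lie. Let $S=(\delta_{j\,k-1})_{1\le j,k\le n}$ be the *shift matrix* and $J$ the all-ones matrix. The question comes from the work of Morimoto, Katori and Shirai [10, 11] on
$$
\textbf{[model 2]}\qquad S^m+aS^{m+1}+\delta J,\qquad a,\delta\in\mathbb C .
$$
Write $\mathbb T$ for the unit circle and $\mathbb D$ for the open unit disk. The *symbol curve* $f(\mathbb T)$ of $f(z)=z^m+az^{m+1}$ is divided in [10] into an outermost curve and an inner part. Computations show exact eigenvalues along the former, while the latter appears only at a reduced size, through rounding errors. Conjecture 5.4 of [10] asserts that the outer eigenvalues are robust under random perturbations. Section 6 of [10] asks for a systematic classification of eigenvalues into robust and sensitive ones.

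For a simple eigenvalue $\lambda$ with right and left eigenvectors $x$ and $y$, the *condition number* is
$$
\kappa(\lambda):=\|x\|\,\|y\|/|y^\dagger x|,
$$
where $\|\cdot\|$ is the 2-norm [17]. We call simple eigenvalues *well conditioned* if $\kappa\le e^{o(n)}$. The condition number controls the displacement under Gaussian noise of any size, even deep inside a pseudospectrum (Proposition 4.4).

Throughout, $f$ is a fixed polynomial of degree $d$ satisfying the following assumption.

> **(A)** $f$ has a zero of order $m\ge1$ at the origin, and $f$ is not a polynomial in $z^s$ for any $s\ge2$.

This covers **model 2** at every fixed time $m$ when $a\ne0$. We consider $f(S)+E$ for all matrices $E$ of rank at most 1 and prove the following as $n\to\infty$.

(i) A measure is a limit distribution of well-conditioned eigenvalues if and only if it is the image under $f$ of $\rho\,d\theta/2\pi$, where
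$$
0\le\rho\le(1-2\beta_\rho)_+ .
$$
Here $\beta_\rho$ is the Poisson integral of an equilibrium measure determined by $\rho$. Necessity needs no bound on $\|E\|$, and sufficiency holds with bounded $\|E\|$ (Theorems 3.1 and 4.1).

(ii) The largest mass $M(f)$ of such a measure is a threshold between bounded and exponentially large condition numbers. It is smaller than $1/m$ unless $f$ is univalent in $\mathbb D$ (Theorem 5.1).

(iii) Among well-conditioned eigenvalues, the absence of the inner part is a property of $\delta J$. Other rank 1 perturbations realize the whole symbol curve (Proposition 5.2).

(iv) In **model 2** with $m=1$ and $1/2<|a|<1/\sqrt2$, other perturbations give a strictly larger fraction of well-conditioned eigenvalues than $\delta J$. Along a suitable sequence of symbols, the fraction for $\delta J$ tends to $0$ while $M(f)$ tends to $1$ (Propositions 5.3 and 5.4).

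The pseudospectra of banded Toeplitz matrices were described by Reichel and Trefethen [15]. Small random perturbations of full rank distribute the eigenvalues along the whole symbol curve [3, 16]; see [12] for deterministic perturbations and [2] for a survey which includes exponentially small noise. Full-rank Gaussian noise makes all condition numbers polynomial [1]. Choosing a rank 1 perturbation is the single-input pole placement problem with a free input vector. Mehrmann and Xu [8, 9] estimated the conditioning of that problem and studied how to improve it by the choice of poles. To our knowledge, the set of attainable distributions and the threshold $M(f)$ have not been determined before.

Several tools are borrowed. Equilibrium problems with an upper constraint are due to Rakhmanov [14] and Dragnev and Saff [6], and were applied to matrix iterations in [4]. We also use maximal-volume submatrices as in [7], and low-rank approximation of Cauchy kernels by rational functions as in [5].

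Section 2 defines the admissible densities. Section 3 proves that no other density occurs, and Section 4 constructs a perturbation for each of them. Section 5 studies $M(f)$, and Section 6 lists open problems.

## 2 Admissible Densities on Symbol Curves

### 2.1 Outer and inner parts

By Quine's theorem [13], a polynomial which is not a polynomial in $z^s$, $s\ge2$, takes only finitely many values more than once on $\mathbb T$. Let $V$ be the finite set consisting of these values, the critical values of $f$, and the points $0$ and $f(1)$. Put $\mathbb T^*:=\mathbb T\setminus f^{-1}(V)$, and let $L:=d\theta/2\pi$.

A *partner* of $\zeta\in\mathbb T^*$ is a point $w\in\mathbb D$ with $f(w)=f(\zeta)$. Let $\mathbb T_{\rm in}$ be the set of points of $\mathbb T^*$ having a partner, and put
$$
\mathbb T_{\rm out}:=\mathbb T^*\setminus\mathbb T_{\rm in},\qquad \ell(f):=L(\mathbb T_{\rm out}).
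$$
Up to finitely many points, $f(\mathbb T_{\rm out})$ is the boundary of $f(\mathbb D)$. We take it as the definition of the outermost curve, and $f(\mathbb T_{\rm in})$ as that of the inner part.

The letter $\Gamma$ denotes a finite union of closed arcs in $\mathbb T^*$. The partners of its points form a compact set $\Gamma^\sharp\subset\mathbb D\setminus\{0\}$. Near $\Gamma$ the map $f$ is bi-Lipschitz. For $\zeta$ near $\Gamma$, the roots of $f(z)=f(\zeta)$ are uniformly separated, and those other than $\zeta$ stay away from $\mathbb T\cup\{0\}$. The roots in $\mathbb D\setminus\{\zeta\}$ are again called partners of $\zeta$.

### 2.2 The equilibrium problem

For a measurable $\rho:\mathbb T\to[0,1]$, define
$$
\mu_\rho:=f_*(\rho L),\qquad
\tau_\rho:=\int_{\mathbb T^*}\ \sum_{w\text{ partner of }\zeta}\delta_w\ \rho(\zeta)\,dL(\zeta).
$$
We use the Green and Poisson kernels
$$
G(z,w):=\log\left|\frac{1-\overline wz}{z-w}\right|,\qquad G_0(z):=\log\frac1{|z|},\qquad P(w,\zeta):=\frac{1-|w|^2}{|\zeta-w|^2}.
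$$
For a measure $\sigma$ on $\mathbb D$, we write $G\sigma$ and $P\sigma$ for the integrals in $w$, and $|\sigma|$ for the mass. Let $\sigma_\rho$ minimize
$$
\int G\sigma\,d\sigma-2\int G_0\,d\sigma\qquad\text{subject to}\quad 0\le\sigma\le\tau_\rho, \tag{2.1}
$$
and put $h_\rho:=G_0-G\sigma_\rho$ and $\beta_\rho:=P\sigma_\rho$. We say that $\rho$ is *admissible* if
$$
\rho\le(1-2\beta_\rho)_+\quad\text{a.e. on }\mathbb T. \tag{2.2}
$$

**Lemma 2.1** *The minimizer exists and is unique, and the following holds.*

(i) *$G\sigma_\rho$ is continuous on $\overline{\mathbb D}$ and vanishes on $\mathbb T$. The logarithmic potential of $\mu_\rho$ is continuous.*

(ii) *$h_\rho\ge0$ in $\mathbb D$, and $\sigma_\rho=\tau_\rho$ on $\{h_\rho>0\}$.*

(iii) *$G\sigma_\rho$ extends harmonically across $\mathbb T^*$, with inward normal derivative $\beta_\rho$. We have $0\le\beta_\rho\le1$ there, and $|\sigma_\rho|\le1$.*

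*Proof* Factoring $f-\lambda$ gives $L\{|f-\lambda|\le r\}\le Cr^{1/d}$. Hence $\mu_\rho$ and $\tau_\rho$ give mass $O(r^{1/d})$ to disks of radius $r$. Since $0\le G(z,w)\le\log(2/|z-w|)$, this proves (i) for every $\sigma\le\tau_\rho$. It also shows that (2.1) is weak-* continuous in $d\sigma/d\tau_\rho\in L^\infty(\tau_\rho)$, so a minimizer exists. It is unique because the Green energy is strictly convex.

The first variation gives $\sigma_\rho=\tau_\rho$ on $\{h_\rho>0\}$ and $\sigma_\rho=0$ on $\{h_\rho<0\}$. On the latter open set $h_\rho$ is harmonic with zero boundary values, so this set is empty.

The support of $\tau_\rho$ does not meet $\mathbb T^*$, which gives the extension in (iii). The bounds follow from $0\le G\sigma_\rho\le G_0$ and $|\sigma_\rho|=\int\beta_\rho\,dL$. ∎

### 2.3 Notation

We identify $\mathbb C^n$ with the polynomials of degree less than $n$ by $e_j\leftrightarrow z^{n-j}$. A power series represents its class modulo $z^n$. Then $S$ is multiplication by $z$, and $\|g(S)\|\le\|g\|_\infty:=\sup_{\mathbb D}|g|$. The matrix $T:=f(S)$ is symmetric for the bilinear form
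$$
[x,y]:=\frac1{2\pi i}\oint x(z)y(z)z^{-n}\,dz,
$$
taken over a small circle about $0$. A matrix of rank at most 1 is a multiple of $u[v,\cdot\,]$, whose transpose for this form is $v[u,\cdot\,]$. If $x$ and $y$ are eigenvectors of a matrix and of its transpose for a simple eigenvalue, then $\kappa=\|x\|\|y\|/|[x,y]|$.

For a function $\phi$ on $|z|=r\le1$, let $\Pi_r\phi$ be the part of its Fourier series in the powers $z^0,\dots,z^{n-1}$. Then
$$
\|\Pi_r\phi\|\le r^{-n}\sup|\phi|. \tag{2.3}
$$

Finite sets $Y_n$ *have distribution* $\tau$ if $n^{-1}\sum_{y\in Y_n}\delta_y\to\tau$ weakly. We use two elementary facts.

**(F1)** If $Y_n$ have distribution $\tau$ and $0\le\sigma\le\tau$, then suitable subsets have distribution $\sigma$. Indeed, one selects the right proportion in each cell of a slowly refined partition with $\tau$-null boundaries.

**(F2)** Let $k(\zeta,z)$ be bounded, and holomorphic in $\zeta$ on a fixed neighbourhood of $\Gamma$. For $\zeta$ near $\Gamma$, the functions $k(\zeta,\cdot)$ lie within uniform distance $C2^{-N}$ of one space of dimension at most $CN$. This follows from Taylor expansions on finitely many disks.

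Positive constants $c,C$ never depend on $n$.

## 3 Obstruction to Well-Conditioned Eigenvalues

**Theorem 3.1** *Assume (A), and let $n$ run through an infinite set of integers. Let $E_n$ be any matrices of rank at most 1. Let $\Lambda_n$ be sets of simple eigenvalues of $f(S)+E_n$ with condition numbers at most $K_n=e^{o(n)}$.*

(i) *The measures $n^{-1}\sum_{\lambda\in\Lambda_n}\delta_\lambda$ are tight, and every weak limit point equals $\mu_\rho$ for an admissible $\rho$.*

(ii) *If each $E_n$ is a multiple of $J$, then $\rho=0$ a.e. on $\mathbb T_{\rm in}$. In particular $|\Lambda_n|\le\ell(f)n+o(n)$.*

We may assume $K:=K_n\ge n$. Write $E_n$ as a multiple of $u[v,\cdot\,]$ with $\|u\|=\|v\|=1$, so that $|u|,|v|\le\sqrt n$ on $\overline{\mathbb D}$. For $\lambda_j\in\Lambda_n$, take unit eigenvectors $x_j$ and $y_j$ of $T+E_n$ and of its transpose. Then $[x_j,y_k]=0$ for $j\ne k$, and $|[x_j,y_j]|\ge1/K$.

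The eigenvalue equation is the polynomial identity
$$
(\lambda_j-f)\,x_j=\alpha_ju+z^nr_j=:g_j, \tag{3.1}
$$
where $\deg r_j<d$, $\|r_j\|\le\|f\|_\infty$ and $|\alpha_j|\le|\lambda_j|+\|f\|_\infty$. All $g_j$ lie in one space of dimension $d+1$. The same holds for $y_j$, with $v$ in place of $u$.

### 3.1 Location and separation

**Lemma 3.2** *Let $W\subset\mathbb C^n$ be a subspace. From any set of indices one can delete at most $\dim W$ elements so that, for sums over the remaining ones,*
$$
\operatorname{dist}\Big(\sum_jc_jx_j,\,W\Big)\ge K^{-2}\max_j|c_j| .
$$

*Proof* The functionals $\phi_j:=[\,\cdot\,,y_j]/[x_j,y_j]$ have norm at most $K$ and satisfy $\phi_j(x_k)=\delta_{jk}$. The vectors $b$ for which $\sum b_k\phi_k$ vanishes on $W$ form a space of codimension at most $\dim W$. Write a basis of this space as the columns of a matrix, and keep the row indices of a square submatrix of full size with largest $|\det|$.

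By Cramer's rule, for each kept $j$ the space contains a vector $b$ with $b_k=\delta_{jk}$ at the kept indices and $|b_k|\le1$ at all indices. The functional $\sum b_k\phi_k$ has norm at most $nK\le K^2$, vanishes on $W$, and takes the value $c_j$ on the given sum. ∎

**Lemma 3.3** *The measures in Theorem 3.1 are tight. Every limit point is carried by $f(\mathbb T)$ and has no atoms.*

*Proof* Let $0<r\le1$ and $\lambda_*\notin f(r\mathbb T)$. For $\lambda$ in a small disk about $\lambda_*$ and $|z|=r$,
$$
\frac1{\lambda-f(z)}=\sum_{k<N}\frac{(\lambda_*-\lambda)^k}{(\lambda_*-f(z))^{k+1}}+O(2^{-N}).
$$
We have $x_j=\Pi_r(g_j/(\lambda_j-f))$. By (2.3), the $x_j$ with $\lambda_j$ in this disk lie within $C\sqrt n\,r^{-n}2^{-N}$ of a space of dimension $(d+1)N$. This distance is less than $K^{-2}$ for some $N=n\log_2(1/r)+O(\log K)$. By Lemma 3.2, the disk contains at most $(d+1)n\log_2(1/r)+o(n)$ of the $\lambda_j$.

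If $\lambda_*\notin f(\mathbb T)$ we take $r=1$, and otherwise we let $r\uparrow1$. The region $|\lambda|>2\|f\|_\infty$ contains $o(n)$ of the $\lambda_j$ by the same argument, with $r=1$ and the expansion in powers of $f/\lambda$. ∎

Pass to a subsequence along which the limit is $f_*\nu$, where $\nu$ is an atomless measure on $\mathbb T^*$. Given $\Gamma$, keep the indices for which $\lambda_j=f(\zeta_j)$ with $\operatorname{dist}(\zeta_j,\Gamma)\le\eta_n$. If $\eta_n\to0$ slowly enough, the points $\zeta_j$ have distribution $\nu|_\Gamma$. Put
$$
\widetilde x_j:=\frac{\alpha_j}{f'(\zeta_j)}(\zeta_j-S)^{-1}u,
$$
and define $\widetilde y_j$ from $v$ in the same way. The scalar factors here are bounded.

**Lemma 3.4**

(i) *All $x_j-\widetilde x_j$ and $y_j-\widetilde y_j$ lie within $K^{-5}$ of one subspace of dimension $O(\log K)$.*

*After deleting $O(\log K)$ indices, the following estimates hold uniformly.*

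(ii) *$|u(w)|,|v(w)|\le e^{o(n)}|w|^n$ for every partner $w$ of every $\zeta_j$.*

(iii) *If $0<\epsilon<1/4$ is fixed, $X$ is a set of at most $\epsilon n$ indices and $j\in X$, then*
$$
\frac1n\sum_{k\in X\setminus\{j\}}\log\frac1{|\zeta_j-\zeta_k|}\le\epsilon\log\frac1\epsilon+4\epsilon+o(1).
$$

*Proof* (i) The function
$$
k(\zeta,z):=\frac1{f(\zeta)-f(z)}-\frac1{f'(\zeta)(\zeta-z)}
$$
is holomorphic near $\Gamma\times\mathbb T$. Since $g_j(\zeta_j)=0$, the quotient $g_j/(f'(\zeta_j)(\zeta_j-z))$ is a polynomial, and its class modulo $z^n$ is $\widetilde x_j$. Hence $x_j-\widetilde x_j=\Pi_1(g_j\,k(\zeta_j,\cdot))$, and (F2) applies. The same holds for $y_j$.

(ii) By (i) and Lemma 3.2, after the deletion we have
$$
\Big\|\sum_jc_j\widetilde x_j\Big\|\ge\tfrac12K^{-2}\max_j|c_j|, \tag{3.2}
$$
and likewise for $\widetilde y_j$. Since $\|(\zeta_j-S)^{-1}\|\le n(1-\eta_n)^{-n}=e^{o(n)}$, this gives $|\alpha_j|\ge e^{-o(n)}$. At a partner $w$, equation (3.1) reads $\alpha_ju(w)=-w^nr_j(w)$. The argument for $v$ is the same.

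(iii) By partial fractions,
$$
\prod_{k\in X}(\zeta_k-S)^{-1}u=\sum_{j\in X}\frac{f'(\zeta_j)}{\alpha_j\prod_{k\in X\setminus\{j\}}(\zeta_k-\zeta_j)}\,\widetilde x_j .
$$
By (2.3) with $r=1-2\epsilon$, the left side has norm at most $\sqrt n\,e^{4\epsilon n}\epsilon^{-\epsilon n}$ for large $n$. Now apply (3.2). ∎

### 3.2 Local counting

The next lemma shows that decay of $u$ and $v$ inside the disk lowers the number of well-conditioned eigenvalues on every arc.

**Lemma 3.5** *Let $\sigma$ be a finite measure with compact support in $\mathbb D$. Suppose that, for each $r<1$ close to 1,*
$$
|u|,|v|\le e^{-nG\sigma+o(n)}\quad\text{uniformly on }|z|=r. \tag{3.3}
$$
*Then $\nu\le(1-2P\sigma)_+L$.*

*Proof* Let $\Gamma$ be a single closed arc and let $\epsilon>0$. Choose a finitely supported measure $\omega$ in $\mathbb D$ with
$$
P\omega>1-2P\sigma\ \text{ on }\Gamma,\qquad |\omega|\le\int_\Gamma(1-2P\sigma)_+\,dL+\epsilon .
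$$
To obtain it, put a continuous density slightly larger than $(1-2P\sigma)_+1_\Gamma$ on a circle of radius close to 1, and discretize. The strict inequality persists on a closed arc $\Gamma'$ containing $\Gamma$ in its interior.

Let $R$ be the Blaschke product with a zero of order $\lceil n\omega(\{b\})\rceil$ at each atom $b$. Then $\deg R=n|\omega|+O(1)$, $|R|\le e^{-nG\omega}$ in $\mathbb D$, and $|R(\zeta_j)|=e^{o(n)}$.

Fix a small $t>0$. Up to bounded row and column factors, $[\widetilde x_j,\widetilde y_k]$ equals
$$
\oint_{|z|=e^{-t}}\frac{u(z)v(z)z^{-n}}{(\zeta_j-z)(\zeta_k-z)}\,dz .
$$
We split the contour into two parts.

Where $z/|z|\notin\Gamma'$, apply (F2) to $1/(\zeta_j-z)$, with constants independent of $t$. Since $|uvz^{-n}|\le ne^{tn}$, this part is a matrix of rank at most $Ctn+o(n)$, up to entries $O(K^{-5})$. Here $C$ does not depend on $t$.

Where $z=e^{-t}\xi$ with $\xi\in\Gamma'$, write
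$$
\frac1{\zeta_j-z}=\frac{R(\zeta_j)-R(z)}{R(\zeta_j)(\zeta_j-z)}+\frac{R(z)}{R(\zeta_j)(\zeta_j-z)} .
$$
The first term is a polynomial in $z$ of degree less than $\deg R$, divided by the denominator of $R$. It contributes rank at most $\deg R$. The second term contributes exponentially small entries, because for small $t$
$$
\frac1n\log|uvz^{-n}R|\le t\,(1-2P\sigma-P\omega)(\xi)+O(t^2)+o(1)\le-ct .
$$

By Lemma 3.4 (i), the matrices $([x_j,y_k])$ and $([\widetilde x_j,\widetilde y_k])$ differ by rank $O(\log K)$, up to entries $O(K^{-5})$. The first is diagonal with entries of modulus at least $1/K$, so it remains invertible after such a change of entries. Its size is therefore at most $n|\omega|+Ctn+o(n)$. Thus $\nu(\Gamma)\le|\omega|+Ct$. Let $t\to0$ and then $\epsilon\to0$. ∎

### 3.3 Proof of Theorem 3.1

(i) Lemma 3.5 with $\sigma=0$ gives $\nu=\rho L$ with $0\le\rho\le1$. Fix $\Gamma$ and put $\sigma:=\sigma_\rho|_{\Gamma^\sharp}$. We verify (3.3) for this $\sigma$.

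The partners of the points $\zeta_j$ retained in Lemma 3.4 have distribution $\tau_\rho|_{\Gamma^\sharp}\ge\sigma$. By (F1), choose subsets $Y_n$ with distribution $\sigma$, and let $B$ be the Blaschke product with zero set $Y_n$. We claim that, uniformly for $w\in Y_n$,
$$
-\frac1n\log|B'(w)|\le\frac1n\sum_{w'\in Y_n\setminus\{w\}}G(w,w')\le G\sigma(w)+o(1). \tag{3.4}
$$
The first inequality follows from the product formula for $B'(w)$.

For the second, fix $0<\epsilon<1/4$. Since $\sigma$ has no atoms, for small $\eta$ and large $n$ every disk of radius $\eta$ contains at most $\epsilon n$ points of $Y_n$. These are partners of distinct points $\zeta_k$. Moreover $|w-w'|\ge c|\zeta_j-\zeta_k|$ for partners $w,w'$ of $\zeta_j,\zeta_k$. By Lemma 3.4 (iii), the terms with $|w-w'|<\eta$ contribute at most $C\epsilon\log(1/\epsilon)+o(1)$.

The other terms contribute at most $G\sigma(w)+o(1)$, by weak convergence applied to the continuous kernel $\min(G,\log(2/\eta))$. Letting $\epsilon\to0$ proves (3.4).

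Since $G\sigma\le G\sigma_\rho\le G_0$, Lemma 3.4 (ii) and (3.4) give $|u(w)/B'(w)|\le e^{o(n)}$ on $Y_n$. The function
$$
\frac{u(z)}{B(z)}-\sum_{w\in Y_n}\frac{u(w)}{B'(w)(z-w)}
$$
is holomorphic on $\overline{\mathbb D}$ and bounded by $e^{o(n)}$ on $\mathbb T$, hence also in $\mathbb D$. On circles surrounding $\Gamma^\sharp$ we obtain $|u|\le e^{o(n)}|B|=e^{-nG\sigma+o(n)}$, and the same holds for $v$.

Lemma 3.5 now gives $\rho\le(1-2P\sigma)_+$. As $\Gamma$ increases to $\mathbb T^*$, $P\sigma$ increases to $\beta_\rho$, and (2.2) follows.

(ii) Here $u=n^{-1/2}(1-z^n)/(1-z)$, which violates Lemma 3.4 (ii) at any partner for large $n$. Hence $\nu(\Gamma)=0$ for every $\Gamma\subset\mathbb T_{\rm in}$. ∎

## 4 Construction of Rank 1 Perturbations

**Theorem 4.1** *Assume (A) and let $\rho$ be admissible. In each case below there are matrices $E_n$ of rank at most 1 with $\|E_n\|\le1+\|f'\|_\infty$, and sets $\Lambda_n\subset f(\mathbb T)$ of simple eigenvalues of $f(S)+E_n$, with the stated properties.*

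(i) *Given $\epsilon_0>0$, the condition numbers on $\Lambda_n$ are bounded independently of $n$, and $\Lambda_n$ have distribution $\mu_{\rho'}$ for some $\rho'\le\rho$ with $\int(\rho-\rho')\,dL<\epsilon_0$.*

(ii) *Given any sequence $K_n\to\infty$, the condition numbers on $\Lambda_n$ are at most $K_n$, and $\Lambda_n$ have distribution $\mu_\rho$.*

Part (ii) follows from (i) by a diagonal argument. We prove (i), and omit the subscript in $\sigma_\rho$, $h_\rho$ and $\beta_\rho$. The symbol $O(n^{-\infty})$ means $O(n^{-N})$ for every $N$, uniformly in the indices and in the parameter $t$ below.

### 4.1 Choice of eigenvalues and eigenvectors

By (2.2), $\rho$ vanishes a.e. outside the open set $\{\zeta\in\mathbb T^*:\beta<1/2\}$. In this set choose $\Gamma$ and $\Gamma'$, with $\Gamma$ in the interior of $\Gamma'$. Choose also a smooth $\chi$ with $1_\Gamma\le\chi\le1_{\Gamma'}$. For large $\Gamma$ and small $\epsilon>0$, the density $\rho':=(1-\epsilon)\rho1_\Gamma$ is as close to $\rho$ as required. Put
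$$
\Psi(\theta):=(1-\epsilon)\int_0^\theta(1-2\beta(e^{is}))_+\,ds,\qquad 0<\theta<2\pi .
$$
Recall that $1\notin\mathbb T^*$. On $\Gamma'$ the function $\Psi$ is smooth and $\Psi'\ge c$.

The points $e^{i\theta}\in\Gamma$ with $n\Psi(\theta)\in2\pi\mathbb Z$ have distribution $\Psi'1_\Gamma L\ge\rho'L$. By (F1), select among them points $\zeta_j=e^{i\theta_j}$ with distribution $\rho'L$. The eigenvalues will be $\lambda_j:=f(\zeta_j)$.

**Lemma 4.2** *For large $n$ there is a Blaschke product $B$, with $O(n)$ zeros in a fixed compact subset of $\mathbb D$, such that*
$$
|B(w)|\le|w|^n\quad\text{for every partner }w\text{ of every }\zeta_j, \tag{4.1}
$$
$$
1-2|B'|/n-(1+\epsilon)\Psi'\ge c\quad\text{on }\Gamma'. \tag{4.2}
$$

*Proof* If $\Gamma^\sharp$ is empty, take $B=1$. Otherwise let $c_0:=\min_{\Gamma^\sharp}G_0>0$. Choose $\eta>0$ such that $2\eta<\epsilon^2\min_{\Gamma'}(1-2\beta)$ and $\tau_\rho\{h=\eta c_0/3\}=0$. Let $\sigma'$ be the restriction of $\sigma$ to a closed disk in $\mathbb D$ containing $\Gamma^\sharp$, so large that $G\sigma-G\sigma'\le\eta c_0/3$ on $\Gamma^\sharp$.

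The partners of the $\zeta_j$ at which $h\ge\eta c_0/3$ have a distribution bounded by $\sigma'$, by Lemma 2.1 (ii). Add further points of the closed disk so that the total distribution is $\sigma'$. Let $B_1$ be the Blaschke product with these zeros, and put $B:=z^{\lceil\eta n\rceil}B_1$.

At the selected partners $B$ vanishes. Truncation of $G$ and continuity of $G\sigma'$ give $n^{-1}\log|B_1|\le-G\sigma'+o(1)$ uniformly on $\Gamma^\sharp$. At the remaining partners, therefore,
$$
-n^{-1}\log|B|\ge G\sigma'+\eta c_0-o(1)\ge G_0+\eta c_0/3-o(1).
$$
This proves (4.1).

On $\mathbb T$, $|B'|$ is the sum of the Poisson kernels of the zeros. Hence $|B'|/n\to P\sigma'+\eta\le\beta+\eta$ uniformly on $\Gamma'$. The left side of (4.2) is then at least $\epsilon^2(1-2\beta)-2\eta-o(1)$. ∎

For $g$ holomorphic in $\mathbb D$ and continuous on $\overline{\mathbb D}$, define
$$
E:=Bg\,[B,\cdot\,],\qquad F_g(\lambda):=[(\lambda-T)^{-1}B,\,Bg],\qquad y_j:=(\lambda_j-T)^{-1}B .
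$$
Then $\|E\|\le\|g\|_\infty$ and $\det(\lambda-T-E)=\lambda^n(1-F_g(\lambda))$.

Suppose that $F_g(\lambda_j)=1$ and $F_g'(\lambda_j)\ne0$. Then $\lambda_j$ is a simple eigenvalue of $T+E$, with eigenvectors $x_j=g(S)y_j$ and $y_j$. Since $[x_j,y_j]=-F_g'(\lambda_j)$, we have
$$
\kappa(\lambda_j)\le\|g\|_\infty\|y_j\|^2/|F_g'(\lambda_j)|. \tag{4.3}
$$

By partial fractions, $y_j=\sum_w f'(w)^{-1}(w-S)^{-1}B$, where $w$ runs over the roots of $f(w)=\lambda_j$. The roots with $|w|>1$ contribute $O(1)$. The root $\zeta_j$ contributes $O(\sqrt n)$, since $\|B(S)\|\le1$ and the class of $1/(\zeta_j-z)$ has norm $\sqrt n$. For a partner $w$ we write
$$
\frac{B(z)}{w-z}=\frac{B(z)-B(w)}{w-z}+\frac{B(w)}{w-z}.
$$
The first term is bounded in $\mathbb D$. The class of the second has norm at most $C|B(w)||w|^{-n}\le C$, by (4.1). Consequently
$$
\|y_j\|\le C\sqrt n,\qquad |F_g'(\lambda_j)|\le Cn\|g\|_\infty . \tag{4.4}
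$$

### 4.2 Interpolation

**Lemma 4.3** *There are functions $g_t$, depending continuously on $t\in[\epsilon,1+\epsilon]$, such that*
$$
\|g_t\|_\infty\le\|f'\|_\infty+o(1),\qquad F_{g_t}(\lambda_j)=e^{-int\Psi(\theta_j)}+O(n^{-\infty}),\qquad |F_{g_1}'(\lambda_j)|\ge cn .
$$

*Proof* On $\mathbb T$ put $\Phi_t:=\chi f'e^{-int\Psi}$. Let $Q$ be the projection onto the Fourier modes of negative index. We have $z^nB^{-2}\Phi_t=\chi f'e^{in\phi}$, where
$$
\phi'=1-2|B'|/n-t\Psi'\ge c\quad\text{on }\Gamma'
$$
by (4.2). All derivatives of $\phi$ are bounded on $\Gamma'$, uniformly in $n$. Repeated integration by parts shows that the Fourier coefficient of index $-k<0$ is $O((n+k)^{-N})$ for every $N$.

Define $g_t:=(1-Q)(z^nB^{-2}\Phi_t)$. This function extends holomorphically to $\mathbb D$, satisfies the norm bound, and
$$
z^{-n}B^2g_t=\Phi_t+O(n^{-\infty})\quad\text{in every }C^N(\mathbb T).
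$$
Since $-t\Psi'\le-c$ on $\Gamma'$, the same argument gives $Q(q\Phi_t)=q\Phi_t+O(n^{-\infty})$ in every $C^N(\mathbb T)$, uniformly for $q$ in a bounded subset of $C^\infty(\mathbb T)$.

For $\zeta=e^{i\theta}\in\Gamma'$ let $q_\zeta(z):=(\zeta-z)/(f(\zeta)-f(z))$. Both $q_\zeta$ and $\partial_\theta q_\zeta$ are bounded in $C^\infty(\mathbb T)$. In the integral defining $F_{g_t}$, enlarge the contour to a circle just inside $\mathbb T$ and expand $1/(\zeta-z)$ in powers of $z$. This gives
$$
F_{g_t}(f(\zeta))=Q(q_\zeta z^{-n}B^2g_t)(\zeta)+\sum_{w\text{ partner of }\zeta}\frac{B(w)^2g_t(w)}{w^nf'(w)} .
$$
Since $q_\zeta(\zeta)=1/f'(\zeta)$, the first term is $\chi e^{-int\Psi(\theta)}+O(n^{-\infty})$. This estimate can be differentiated once in $\theta$.

At $\zeta=\zeta_j$ the sum is exponentially small by (4.1). Its $\theta$-derivative there is $O(1)$, by (4.1) and Cauchy's estimates for $B'$ and $g_t'$ on $\Gamma^\sharp$. This proves the second assertion, and also $|f'(\zeta_j)F_{g_1}'(\lambda_j)|=n\Psi'(\theta_j)+O(1)$. ∎

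*Proof of Theorem 4.1* Put
$$
\psi_k:=\int_\epsilon^{1+\epsilon}e^{int\Psi(\theta_k)}g_t\,dt .
$$
For $j\ne k$, the number $n(\Psi(\theta_k)-\Psi(\theta_j))$ is a non-zero multiple of $2\pi$. Lemma 4.3 therefore gives
$$
F_{\psi_k}(\lambda_j)=\delta_{jk}+O(n^{-\infty}),\qquad F_{g_1}(\lambda_j)=1+O(n^{-\infty}).
$$
There are $O(n)$ indices, and $F_g$ is linear in $g$. Hence there are coefficients $c_k=O(n^{-\infty})$ for which $g:=g_1+\sum_kc_k\psi_k$ satisfies $F_g(\lambda_j)=1$ exactly for all $j$.

We have $\|g-g_1\|_\infty=O(n^{-\infty})$. For large $n$ this gives the bound on $\|E\|$ and, by (4.4), $|F_g'(\lambda_j)|\ge cn$. Now (4.3) and (4.4) give $\kappa(\lambda_j)\le C$. ∎

### 4.3 Robustness under random perturbations

The next estimate needs no spectral gap. It therefore applies also to the eigenvalues constructed on the inner part.

**Proposition 4.4** *Let $\lambda$ be a simple eigenvalue of an $n\times n$ matrix $A$. Let the real and imaginary parts of the entries of $Z$ be independent ${\rm N}(0,1)$ variables. For all $\varepsilon,r>0$, the probability that $A+\varepsilon Z$ has no eigenvalue in $|z-\lambda|\le r$ is at most*
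$$
6n^2\kappa(\lambda)\,\varepsilon/r+2(2/e)^n .
$$

*Proof* Let $x,y$ be unit right and left eigenvectors, and put $\mathcal R(z):=(z-A-\varepsilon Z)^{-1}$. The resolvent identity, applied on both sides, gives
$$
y^\dagger\mathcal Rx=\frac{y^\dagger x}{z-\lambda}+\frac{\varepsilon y^\dagger Zx+\varepsilon^2y^\dagger Z\mathcal RZx}{(z-\lambda)^2}.
$$
If the disk contains no eigenvalue, the left side integrates to zero over its boundary. Then $1/\kappa(\lambda)\le\varepsilon^2r^{-1}\|Zx\|\|Z^\dagger y\|\,Y$, where $Y$ is the mean of $\|\mathcal R\|$ on that circle.

By Chernoff's bound, each of $\|Zx\|^2$ and $\|Z^\dagger y\|^2$ exceeds $4n$ with probability at most $(2/e)^n$. The norm of a row of $\mathcal R$ is the reciprocal of the distance from one column of $z-A-\varepsilon Z$ to the span of the others. Conditionally on those columns, its expectation is at most $\sup_b\mathbb E|b+\varepsilon Z_{11}|^{-1}=\sqrt{\pi/2}/\varepsilon$. Thus $\mathbb EY\le n\sqrt{\pi/2}/\varepsilon$, and Markov's inequality completes the proof. ∎

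**Remark 1.** The eigenvalues constructed for Theorem 4.1 (i) are at mutual distances at least $c/n$. If $\varepsilon=o(n^{-4})$, then with probability tending to 1 each of them has its own eigenvalue of $f(S)+E_n+\varepsilon Z$ within distance $o(1/n)$. In particular, those on the inner part show no size reduction.

## 5 Optimal Numbers in Infinite Matrix Limits

### 5.1 General symbols

Define
$$
M(f):=\sup\Big\{\int\rho\,dL:\ \rho\text{ is admissible}\Big\}.
$$
The supremum is attained. To see this, apply Theorem 4.1 (ii) with $K_n=n$ to a maximizing sequence, take a diagonal sequence, and apply Theorem 3.1.

**Theorem 5.1** *Assume (A).*

(i) *For every $\epsilon>0$ there are $c,C>0$ such that the following holds for all large $n$. For every $E$ of rank at most 1, the matrix $f(S)+E$ has at most $(M(f)+\epsilon)n$ simple eigenvalues with $\kappa\le e^{cn}$. For some such $E$, with $\|E\|\le1+\|f'\|_\infty$, it has at least $(M(f)-\epsilon)n$ simple eigenvalues with $\kappa\le C$.*

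(ii) *We have $\ell(f)\le M(f)\le1/m$. The equality $M(f)=1/m$ holds if and only if $f$ is univalent in $\mathbb D$.*

*Proof* (i) If the first assertion failed, we could choose counterexamples of increasing sizes with $c=1,1/2,1/3,\dots$. This contradicts Theorem 3.1. The second assertion follows from Theorem 4.1 (i).

(ii) The density $1_{\mathbb T_{\rm out}}$ has $\tau_\rho=0$ and is admissible, so $M(f)\ge\ell(f)$. If $f$ is univalent, then $m=1$ and $\ell(f)=1$. It remains to take an admissible $\rho$ with $|\mu_\rho|\ge1/m$ and to show that $|\mu_\rho|=1/m$ and that $f$ is univalent.

Extend $h=h_\rho$ by zero outside $\mathbb D$, and put
$$
H(\lambda):=\max_{f(z)=\lambda}h(z),\qquad U(\lambda):=\int\log|\lambda-\xi|\,d\mu_\rho(\xi).
$$
The function $H$ is non-negative, is continuous for $\lambda\ne0$, and has bounded support. Near $0$ it equals $m^{-1}\log(1/|\lambda|)+O(1)$.

Near each $\lambda_*\notin V$ we define a function $\phi\le H$ with $\phi(\lambda_*)=H(\lambda_*)$. Riesz measures are normalized as $\Delta\phi/2\pi$.

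- (a) If $H(\lambda_*)>0$, let $\phi=h\circ f^{-1}$ for any branch attaining the maximum. Its Riesz measure is $\mu_\rho$, by Lemma 2.1 (ii).
- (b) If $H(\lambda_*)=0$ and $\lambda_*=f(\zeta)$ with $\zeta\in\mathbb T$, let $\phi=h\circ f^{-1}$ for the branch through $\zeta$. Its Riesz measure is locally $f_*((1-\beta_\rho)L)$, which is at least $\mu_\rho$ by (2.2).
- (c) Otherwise let $\phi=0$. In this case $\mu_\rho$ vanishes near $\lambda_*$.

In each case $\phi-U$ is subharmonic. Hence $H-U$ satisfies the local submean inequality at every point outside $V$, and is subharmonic there. The function $H-U+m^{-1}\log|\lambda|$ is bounded near $V$, so it extends to a subharmonic function on $\mathbb C$. At infinity it equals $(1/m-|\mu_\rho|)\log|\lambda|+o(1)$. It is thus bounded above and hence constant. Therefore $|\mu_\rho|=1/m$, and $H-U$ is harmonic outside $V$.

The maximum principle now gives $\phi=H$ near $\lambda_*$ in all three cases, so the Riesz measure of $\phi$ is exactly $\mu_\rho$. Take $\lambda_*\notin V$ on the boundary of $\{H>0\}$. Only case (b) is possible, and $h$ does not vanish identically near $\zeta$. Hopf's lemma gives $\beta_\rho<1$ there, and so $\rho=1-\beta_\rho>0$ a.e. near $\zeta$. By (2.2), $\beta_\rho$ vanishes there. Hence $\sigma_\rho=0$ and $h=G_0$ in $\mathbb D$.

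The set of $z\in\mathbb D\setminus f^{-1}(V)$ with $h(z)=H(f(z))$ is non-empty and relatively closed. It is open by case (a), so it is the whole set. Thus any two points of $\mathbb D\setminus f^{-1}(V)$ with the same image have the same modulus.

If $f$ were not univalent, there would be a local holomorphic map $z\mapsto z'\ne z$ with $f(z')=f(z)$ and $|z'/z|=1$. Then $z'=bz$ with a constant $b\ne1$, and $f(bz)\equiv f(z)$. This contradicts (A). ∎

**Remark 2.** Since $T^{\lceil n/m\rceil}=0$, a rank 1 perturbation creates at most $\lceil n/m\rceil$ non-zero eigenvalues. This is the number $p_1+1$ of [10, Theorem 3.5]. In **model 2** with fixed $m\ge2$ and $a\ne0$, the number of well-conditioned eigenvalues falls short of it by a positive multiple of $n$, whichever rank 1 matrix replaces $\delta J$.

**Proposition 5.2** *Assume (A), and let $K_n\to\infty$. There are perturbations of rank at most 1 and bounded norm, and sets of simple eigenvalues with $\kappa\le K_n$, whose distribution has support equal to the whole curve $f(\mathbb T)$.*

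*Proof* Put $\rho(\zeta):=\big(2+8\sum_w(1-|w|)^{-1}\big)^{-1}$, where $w$ runs over the partners of $\zeta$. Then $0<\rho\le1/2$ on $\mathbb T^*$. Since $P(w,\cdot)\le2/(1-|w|)$, we have $\beta_\rho\le P\tau_\rho\le1/4$. Hence $\rho$ is admissible, and Theorem 4.1 (ii) applies. ∎

### 5.2 Model 2 at time $m=1$

By Theorem 3.1 (ii), $\delta J$ makes at most a fraction $\ell(f)$ of the eigenvalues well conditioned. So $\delta J$ is not optimal whenever $M(f)>\ell(f)$.

**Proposition 5.3** *Let $f(z)=z+az^2$ with $|a|>1/2$, and put $\gamma:=\arccos(1/(2|a|))$. Then $\ell:=\ell(f)=1-\gamma/\pi$, and the following holds.*

(i) *If $|a|<1/\sqrt2$, then $M(f)>\ell$.*

(ii) *$M(f)\le3\ell/(1+2\ell)$. In particular, $2/3\le M(z+z^2)\le6/7$.*

*Proof* After rotations of $z$ and $\lambda$ we may assume $a>0$. The second root of $f(z)=f(\zeta)$ is $-1/a-\zeta$. Up to finitely many points, $\mathbb T_{\rm in}$ is therefore the arc $\zeta=-e^{i\theta}$, $|\theta|<\gamma$. Its partners are $w(\theta)=-1/a+e^{i\theta}$.

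These two circular arcs have common endpoints and meet at the angle $2\gamma$. Map $\mathbb D$ conformally onto the strip $\mathbb R+i(0,\pi)$ so that the inner arc goes to $\mathbb R$. The partner arc goes to the line $\mathbb R+2i\gamma$. Hence the harmonic measure of $\mathbb T_{\rm out}$ at every partner $w$ is
$$
\int_{\mathbb T_{\rm out}}P(w,\cdot)\,dL=2\gamma/\pi=2(1-\ell). \tag{5.1}
$$

(i) Take a closed arc $\Gamma\subset\mathbb T_{\rm in}$ and put $\tau:=\tau_{t1_\Gamma}$, with $t>0$ so small that $t+2P\tau\le1$ on $\mathbb T$. Define
$$
\rho:=t1_\Gamma+(1-2P\tau)1_{\mathbb T_{\rm out}} .
$$
Then $\tau_\rho=\tau$ and $\beta_\rho\le P\tau$, so $\rho$ is admissible. By (5.1) its mass is $\ell+tL(\Gamma)(1-4\gamma/\pi)$. This exceeds $\ell$ when $\gamma<\pi/4$, that is, when $a<1/\sqrt2$.

(ii) Let $\rho$ be admissible and put $s:=|\sigma_\rho|$. Let $\xi$ be the real coordinate in the strip. On the partner arc,
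$$
\Big|\frac{d\xi}{d\theta}\Big|=\frac{\sin\gamma}{\cos\theta-\cos\gamma},\qquad
G_0(w)\ge\frac{1-|w|^2}2=2\cos\gamma\,(\cos\theta-\cos\gamma).
$$
Hence $d\tau_\rho\le d\theta/2\pi\le G_0\,|d\xi|/(2\pi\sin2\gamma)$.

The integral of the Green function of the strip along a horizontal line is piecewise linear in the height. It vanishes at heights $0$ and $\pi$, and its slope jumps by $-2\pi$ at the pole. At the height $2\gamma$ of the pole it therefore equals $4\gamma(\pi-2\gamma)$. Since $G_0=G\sigma_\rho$ on $\{h_\rho=0\}$, we obtain
$$
\tau_\rho\{h_\rho=0\}\le\frac{2\gamma(\pi-2\gamma)}{\pi\sin2\gamma}\,s\le s,
$$
where we used $\sin x\ge x(\pi-x)/\pi$ on $[0,\pi]$. By Lemma 2.1 (ii), $\int_{\mathbb T_{\rm in}}\rho\,dL=|\tau_\rho|\le2s$.

The inequality $\rho\le1-\beta_\rho$ and (5.1) now give
$$
\int\rho\,dL\le1-s,\qquad \int\rho\,dL\le\ell-2(1-\ell)s+2s=\ell(1+2s).
$$
Adding $2\ell$ times the first inequality to the second proves the assertion. ∎

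### 5.3 An extreme example

**Proposition 5.4** *For $N\ge2$ let $f_N(z):=z+3\,(z(1+z)/2)^N$. Then $f_N$ satisfies (A), and $\ell(f_N)\to0$ and $M(f_N)\to1$ as $N\to\infty$.*

*Proof* Assumption (A) holds since $f_N(0)=0$ and $f_N'(0)=1$. We have $f_N(1-\xi/N)\to1+3e^{-3\xi/2}$ locally uniformly in $\xi$. On $\operatorname{Re}\xi>0$ this limit takes every value $\zeta\in\mathbb T\setminus\{1\}$. Since $f_N(\zeta)\to\zeta$, Hurwitz's theorem gives $f_N(\zeta)\in f_N(\mathbb D)$ for large $N$. Hence $\ell(f_N)\to0$ by dominated convergence.

Let $I\subset\mathbb T\setminus\{1\}$ be a closed arc and let $\rho:=(1-\epsilon)1_I$. For each $\eta>0$, $f_N'\to1$ uniformly on the convex set $\overline{\mathbb D}\cap\{\operatorname{Re}z\le1-\eta\}$. So $f_N$ is injective on this set for large $N$, and all partners of points of $I$ tend uniformly to $1$.

Since $|\sigma_\rho|\le1$, it follows that $\beta_\rho\to0$ uniformly on $I$. Thus $\rho$ is admissible for large $N$. Let $\epsilon\to0$ and $L(I)\to1$. ∎

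## 6 Concluding Remarks and Future Problems

The proofs explain why the inner part of the symbol curve carries only $o(n)$ well-conditioned eigenvalues in **model 2**. Such eigenvalues require both vectors of the perturbation to be exponentially small at their partners, and the all-ones vector is not. Other vectors can meet this requirement. Each of the two then lowers the available density on $\mathbb T$ by at least $\beta_\rho$, which accounts for the factor 2 in (2.2).

Three problems remain open here.

(i) For non-univalent $f$ we have characterized $M(f)$ variationally, but have not evaluated it in closed form. Is $M(z+z^2)=2/3$? For which $(m,a)$ in **model 2** does $M(f)=\ell(f)$ hold?

(ii) Our results concern rank 1 perturbations of triangular matrices. For higher rank, or for Laurent polynomial symbols, the scalar conditions at the partners become matrix conditions, and the analogue of (2.1) is not known to us.

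(iii) The symbol is fixed throughout. A version of Theorem 5.1 which is uniform in the time $m$ would be needed to follow the whole process of [10].
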